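# Which Experiment Designs Identify Nonlinear Cyclic Causal Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear cyclic causal models, the pair condition decides whether a collection of hard interventions identifies the direct effects. We find its counterpart for smooth nonparametric models. A *pattern* of a set $T$ of variables is the unintervened part of $T$ in some experiment, provided that part is nonempty. We prove that a design determines the direct effects in every generic feedback component, from the densities near one point, if and only if every set $T$ of at least two variables has more than $|T|$ patterns. For components of at least three variables, a slightly stronger count is necessary and sufficient under arbitrary dependence among the noise variables. If some proper subset $T$ has fewer than $|T|$ patterns, then even the graph is unidentifiable: two faithful, unconfounded models with different graphs have the same distribution in every experiment. For components of size at most $c$ among $n$ variables, one round of $c+O(\log n)$ random experiments meets both conditions.

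## 1. Introduction

Before perturbing a system with feedback, an experimenter must choose the targets of each experiment. The basic question is which lists of target sets determine the causal model.

For linear models the answer is known. For every ordered pair of variables, some experiment should target the first and not the second. This *pair condition* is sufficient, and in the worst case necessary, for linear cyclic models with hidden confounders (Eberhardt et al., 2010; Hyttinen et al., 2012).

For nonlinear models, Mokhtarian et al. (2023) learn the graph with $\zeta+O(\log n)$ experiments chosen in stages, where $\zeta$ is the size of the largest strongly connected component (SCC). They also show that methods based on conditional independence need, in the worst case, to intervene on all but one variable of an SCC, once for each of its variables. Their analysis identifies the SCC as the source of the difficulty. It leaves open which designs work when the distributions are compared with one another.

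We show that the answer is a count of patterns, in the style of Hall's marriage condition. The contributions are as follows.

- **An exact condition.** The *set condition* is necessary and sufficient for generic local identification of the direct effects inside every feedback component (Theorem 4(i)).
- **An exact condition under confounding.** The *strong set condition* plays the same role when the noise variables have an arbitrary unknown dependence (Theorem 4(ii)).
- **An obstruction for every method.** If a proper subset has fewer patterns than variables, then complete knowledge of the distributions does not determine the graph, even under faithfulness (Theorem 13). This holds however many experiments the design contains.
- **Non-adaptive designs.** The conditions yield identification of all structural equations of a model whose SCCs are generic and not confounded with one another (Corollary 15). Random designs of nearly minimal size satisfy them (Proposition 16).

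| Models | Condition on the design | Status |
|---|---|---|
| Linear, confounded | Pair condition | Necessary and sufficient (known) |
| Nonlinear, unconfounded | Set condition | Necessary and sufficient for generic local identification |
| Nonlinear, confounded | Strong set condition | Necessary and sufficient for generic local identification |
| Nonlinear, faithful | Each proper subset has at least as many patterns as variables | Necessary for identifying the graph |

*Table 1: Conditions on a design. The last three rows are proved here.*

A generic mechanism depends on every variable of its SCC. The positive results therefore allow arbitrary acyclic structure between SCCs, but do not cover missing edges inside one.

Section 2 states the problem and the main theorem. Section 3 studies a matrix attached to a design. Sections 4 and 5 prove necessity and sufficiency. Section 6 discusses related work, and Section 7 concludes.

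## 2. Preliminaries and Problem Description

Let $V=\{1,\dots,n\}$. For a matrix $A$, we write $A_S$ for its principal submatrix on $S$. The Jacobian of a map $F$ is $DF=(\partial_kF_j)_{j,k}$. Smooth means $C^\infty$.

### 2.1 Generative Model

**Definition 1 (Regular SCM).** A *regular* structural causal model is a pair $(F,\rho)$ with the following properties.

- The map $F:[0,1]^n\to[0,1]^n$ is smooth, all principal minors of $DF$ are positive, and $F_j=x_j$ whenever $x_j\in\{0,1\}$.
- The noise $U$ has a smooth positive density $\rho$ on $[0,1]^n$ with uniform one-dimensional marginals.

The structural equation of $X_j$ is $F_j(X)=U_j$, solved for $X_j$. The model is *unconfounded* if $\rho\equiv1$.

Thus $X_j=f_j(X_{-j},U_j)$, with $f_j$ increasing in $U_j$. The *direct effect* of $k\ne j$ on $j$ is
$$b_{jk}=\frac{\partial f_j}{\partial x_k}=-\frac{\partial_kF_j}{\partial_jF_j}.$$
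The causal graph has the edge $k\to j$ when $b_{jk}\not\equiv0$.

For fixed $x_{V\setminus S}$, the map $x_S\mapsto F_S(x)$ is a bijection of $[0,1]^S$. It is injective by the theorem of Gale and Nikaido (1965) and surjective by the Poincaré–Miranda theorem. Hence a regular SCM is simple in the sense of Bongers et al. (2021).

### 2.2 Experiments and Patterns

An experiment with target set $I$ replaces the variables in $I$ by independent uniform draws. With $S=V\setminus I$, a change of variables gives its density:
$$p_S(x)=\rho_S(F_S(x))\,\det DF_S(x). \tag{1}$$
Here $\rho_S$ is the marginal density of $U_S$. The function $p_S$ is also the density of $X_S$ under $do(X_I=x_I)$, so other randomization laws add no information.

A *design* $\mathcal I$ is a family of target sets. Observation counts as the experiment $I=\varnothing$.

**Definition 2 (Set conditions).** The *patterns* and *proper patterns* of $T\subseteq V$ are
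$$\mathcal S_T=\{T\setminus I:I\in\mathcal I\}\setminus\{\varnothing\},\qquad \mathcal S_T^\circ=\mathcal S_T\setminus\{T\}.$$

- The *set condition of order* $c\ge2$ requires $|\mathcal S_T|\ge|T|+1$ whenever $2\le|T|\le c$.
- The *strong set condition of order* $c\ge3$ requires $|\mathcal S_T^\circ|\ge|T|+1$ whenever $3\le|T|\le c$. It also requires that every three-element set have its three two-element subsets as patterns.

The strong condition implies the ordinary one. For $T=\{j,k\}$, the set condition asks for the patterns $\{j\}$, $\{k\}$ and $\{j,k\}$. These are the pair condition and the covariance condition of Hyttinen et al. (2012).

An unconfounded model is *faithful* if, under every intervention, each conditional independence corresponds to a $\sigma$-separation in the intervened graph (Forré and Mooij, 2017).

### 2.3 Problem Description

The experimenter does not know which set $T$ forms a feedback component, so the design must work for all candidates. We first consider each $T$ on its own. Section 5.3 passes to the whole model.

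**Definition 3 (Local identification).** A design *locally identifies* $T$ in a class of regular SCMs on $T$ if there is a nonzero polynomial $Q$ in finitely many derivatives $\partial^\alpha F_j$, $|\alpha|\ge1$, with the following property. Let $(F,\rho)$ and $(\tilde F,\tilde\rho)$ belong to the class, and let $x$ be an interior point at which $Q\ne0$ for $F$. If $p_S=\tilde p_S$ near $x$ for all $S\in\mathcal S_T$, then $b_{jk}(x)=\tilde b_{jk}(x)$ for all $j\ne k$.

Genericity is imposed only on the true map $F$. The competing map and both noise laws are unrestricted within the class.

**Theorem 4.** *Let $\mathcal I$ be a design and $c\le n$.*

*(i) $\mathcal I$ locally identifies every $T$ with $2\le|T|\le c$ among unconfounded regular SCMs if and only if it satisfies the set condition of order $c$.*

*(ii) $\mathcal I$ locally identifies every $T$ with $3\le|T|\le c$ among all regular SCMs if and only if it satisfies the strong set condition of order $c$.*

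## 3. Challenges of Experiment Design under Nonlinear Feedback

### 3.1 The Pair Condition is not Sufficient

**Example 5.** Index eight of the variables by the vertices of a three-dimensional cube. Suppose that their patterns are the six faces and the whole cube. The pair and covariance conditions hold on these variables, but there are only seven patterns. If $n\ge9$, Theorem 13 shows that the graph is unidentifiable, whatever the design does to the other variables.

Each pattern contributes one differential equation of the form (1), and there are $|T|$ unknown functions. This suggests the count in Definition 2. The difficulty is that principal minors of one Jacobian satisfy many relations, so distinct patterns need not give independent equations. The next subsection controls these relations.

### 3.2 The Symbol of a Design

Fix $T=\{1,\dots,t\}$ with $t\ge2$ and a family $\mathcal S$ of nonempty subsets of $T$. For $W\subseteq T$, let $\mathcal S|_W$ be the family of nonempty sets $S\cap W$ with $S\in\mathcal S$.

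Let $A$ be a complex $t\times t$ matrix with nonzero principal minors, and let $\xi\in\mathbb C^t$. Define $y_S(A,\xi)\in\mathbb C^t$ to equal $A_S^{-\top}\xi_S$ on $S$ and zero elsewhere. The *symbol* $Y_A(\xi)$ is the matrix with rows $y_S^\top$, $S\in\mathcal S$. At a point where $DF=A$,
$$\frac{d}{d\varepsilon}\Big|_{0}\log\det D(F+\varepsilon w)_S=y_S(A,\partial)^\top w. \tag{2}$$

**Proposition 6.** *Codimensions below refer to the space of pairs $(A,\xi)$.*

*(a) If $\big|\mathcal S|_W\big|\ge|W|$ for all $W\subseteq T$, then $Y_A(\xi)$ has rank $t$ outside a proper subvariety.*

*(b) If $\big|\mathcal S|_W\big|\ge|W|+1$ whenever $|W|\ge2$, then it has rank $t$ outside codimension at least two.*

*(c) If $|\mathcal S|=t-1$ and $\big|\mathcal S|_W\big|\ge|W|$ for all $W\subsetneq T$, then it has rank $t-1$ outside codimension at least two. Moreover, every member of $\mathcal S$ has at least two elements.*

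We first restate the problem geometrically. Put $\mathcal C=\mathcal S\cup\{\varnothing\}$ and $y_\varnothing=0$. The rank of $Y_A(\xi)$ is the dimension of the affine span of the points $y_S$, $S\in\mathcal C$. Consider the affine functions
$$h_{(j,0)}(y)=y_j,\qquad h_{(j,1)}(y)=(A^\top y)_j-\xi_j .$$
Call the index $(j,1)$ *active* at $S$ if $j\in S$, and call $(j,0)$ active otherwise. Then $y_S$ is the common zero of the $t$ active functions.

Let $\mathcal H$ be the space of all tuples $h=(h_\kappa)_{\kappa\in T\times\{0,1\}}$ of affine functions on $\mathbb C^t$ such that, at each $S$, the active functions have independent linear parts. Using the $h_{(j,0)}$ as coordinates identifies $\mathcal H$ with the product of the affine group and the space of pairs $(A,\xi)$. We may therefore compute codimensions in $\mathcal H$.

An affine function $a$ vanishing at $y_S$ has a unique expansion
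$$a=\sum_\kappa E_{S,\kappa}h_\kappa \tag{3}$$
with $E_S$ supported on the indices active at $S$. For subspaces $\mathcal E,\mathcal U\subseteq\mathbb C^X$, write $\mathcal{EU}$ for the span of their coordinatewise products.

**Lemma 7.** *Let $D\subseteq\mathcal H$ be a complex submanifold of codimension $e$, and let $X$ be finite. Suppose that an affine function $a$ and vectors $E_i$, $i\in X$, depend holomorphically on the point of $D$ and satisfy $a=\sum_\kappa E_{i,\kappa}h_\kappa$ for each $i$. Fix $h\in D$ and points $z_i$ such that, for each $(i,\kappa)$, either $E_{i,\kappa}\equiv0$ on $D$ or $h_\kappa(z_i)=0$. Put*
$$\mathcal U=\{(g(z_i))_i: g\text{ affine}\},\qquad \mathcal E=\operatorname{span}_\kappa\,(E_{i,\kappa})_i .$$
*Then the linear map $\Gamma_a:\dot h\mapsto\big(\sum_\kappa E_{i,\kappa}\dot h_\kappa(z_i)\big)_i$ sends the tangent space $T_hD$ into $\mathcal U$. In particular, $\dim\mathcal{EU}\le\dim\mathcal U+e$.*

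*Proof.* Differentiate the expansion of $a$ along $\dot h\in T_hD$ and evaluate at $z_i$. Each term $\dot E_{i,\kappa}h_\kappa(z_i)$ vanishes, so $\Gamma_a(\dot h)=(\dot a(z_i))_i\in\mathcal U$. The image of $\Gamma_a$ on all of $T_h\mathcal H$ is $\mathcal{EU}$. ∎

We also use a linear analogue of Kneser's addition theorem.

**Proposition 8 (Mirandola and Zémor, 2015, Lemma 2.7 and Theorem 3.3).** *Let $\mathcal E,\mathcal U\subseteq\mathbb C^X$ contain the all-ones vector. There is a partition of $X$ into parts $P$ such that*
$$\dim\mathcal{EU}\ \ge\ \sum_P\big(\dim\mathcal E|_P+\dim\mathcal U|_P-1\big).$$

The parts are the supports of the projectors that span the stabilizer algebra of $\mathcal{EU}$. Their Theorem 3.3 is applied to each part.

*Proof of Proposition 6.*

**Parts (a) and (b).** Suppose that the points $y_S$, $S\in\mathcal C$, fail to span affinely on a submanifold $D$ of codimension $e$, where $e=0$ for (a) and $e=1$ for (b). After shrinking $D$, we may assume the following.

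- A nonzero affine function $a$, holomorphic on $D$, vanishes at all these points.
- Each coefficient $E_{S,\kappa}$ in (3) is identically zero or nowhere zero.
- Any $t$ of the functions $h_\kappa$ are linearly independent. Indeed, $t$ vectors in $\mathbb C^{t+1}$ are dependent only in codimension two.

Let $E^1,\dots,E^s$ be the distinct vectors among the $E_S$. Suppose that $E^i$ has $t-d_i\ge1$ nonzero entries. The functions in its support cut out an affine subspace $\Phi_i$ of dimension $d_i$. We claim that
$$\sum_{i=1}^s(d_i+1)\le t+e. \tag{4}$$

Choose an affine basis of each $\Phi_i$, and attach $E^i$ to its points. Let $X$ be the disjoint union of these bases, so that $|X|$ is the left side of (4). Lemma 7 applies. We have $\dim\mathcal U\le t$, because $a$ vanishes on $X$. Evaluating (3) at a point where $a=1$ shows that $\mathcal E$ contains the all-ones vector. Proposition 8 gives
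$$\sum_P(\dim\mathcal E|_P-1)+\sum_P\dim\mathcal U|_P\le\dim\mathcal U+e. \tag{5}$$
Note also that $\sum_P\dim\mathcal U|_P\ge\dim\mathcal U$.

If every $\mathcal E|_P$ has dimension one, each part lies in a single basis. Then $\dim\mathcal U|_P=|P|$, and (4) follows.

Otherwise, (5) forces $e=1$ and $\sum_P\dim\mathcal U|_P\le t$. It also forces $\dim\mathcal E|_P=2$ for one part $P^*$ and $\dim\mathcal E|_P=1$ for all others.

The part $P^*$ meets exactly two bases. To see this, suppose that three distinct vectors $E^i$ lie in a two-dimensional space. They are pairwise non-proportional, since all expand the same $a\neq0$. Hence any index in the union of their supports lies in at least two of them. The indices $(j,0)$ and $(j,1)$ never share a support, so the union has at most $t$ elements. The corresponding functions are independent, which forces the three vectors to coincide, a contradiction.

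For the two vectors that occur on $P^*$, the functions in the union of the supports are dependent. There are thus more than $t$ of them, and they have rank at least $t$. So the linear spans in $\mathbb C^{t+1}$ of the two sets $\Phi_i\times\{1\}$ meet in dimension at most one. This gives $|P^*|\le\dim\mathcal U|_{P^*}+1$, and (4) follows again.

Say that a coordinate $j$ *occurs* in $E^i$ if $(j,0)$ or $(j,1)$ is in its support. Let $W$ be the set of coordinates occurring in every $E^i$. By (4), $|W|\ge t-\sum_i d_i\ge s-e$. Members of $\mathcal C$ with the same vector $E^i$ have the same intersection with $W$. Since $\varnothing\in\mathcal C$, we get $\big|\mathcal S|_W\big|\le s-1$. This contradicts the hypothesis of (a), and that of (b) when $s\ge3$.

In (b) with $s\le2$, we have $\sum_i d_i\le t-1$. So there are $j\in W$ and $k\ne j$ such that $k$ fails to occur in at most one $E^i$. Then $\mathcal C$ has at most three distinct intersections with $\{j,k\}$, one of them empty. This again contradicts the hypothesis.

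**Part (c).** Let $\mathcal J\subseteq\mathcal C$ have $r\ge2$ members. Let $d$ be the number of coordinates on which they do not all agree. We claim that $d\ge r$.

On the set $W$ of the other $t-d$ coordinates, the members of $\mathcal J$ coincide. Since $|\mathcal C|=t$, this gives $\big|\mathcal S|_W\big|\le t-r$. The hypothesis gives $\big|\mathcal S|_W\big|\ge t-d$, proving the claim. Taking $\mathcal J=\{\varnothing,S\}$ shows that $|S|\ge2$.

Now suppose that the points are affinely dependent on a submanifold $D$ of codimension one. Shrink $D$ so that a fixed subfamily $\mathcal J$, of size $r$, is minimally dependent throughout. The affine functions vanishing on its points form a holomorphic vector bundle of rank $t+2-r$. At a fixed $h\in D$, Lemma 7 therefore applies to each such function $a$, with $X=\mathcal J$ and $z_S=y_S$.

The map $\Gamma_a$ induces a map between the lines $T_h\mathcal H/T_hD$ and $\mathbb C^{\mathcal J}/\mathcal U$, and it depends linearly on $a$. Hence $\mathcal{EU}\subseteq\mathcal U$ for all $a$ in a subspace of dimension at least $t+1-r$.

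Let $(\nu_S)$ be the affine relation among the points. It is unique up to scale and has no zero entry. For $a$ in the subspace just found, $(\nu_SE_{S,\kappa})_S$ is again an affine relation. So $E_{S,\kappa}$ does not depend on $S\in\mathcal J$, and $a$ is a combination of the $t-d$ functions active at every member of $\mathcal J$. Thus $t+1-r\le t-d$, contradicting $d\ge r$. ∎

**Corollary 9.** *In cases (b) and (c), the maximal minors of $Y_A(\xi)$ are coprime polynomials in $\xi$ for all real $A$ outside an algebraic hypersurface. They are also coprime over any field extension of $\mathbb R$ in which the entries of $A$ are algebraically independent.*

*Proof.* The rank drops on a set of codimension at least two. Its fibre over $A$ therefore has codimension at least two for $A$ outside a proper subvariety, which proves the first claim. After denominators are cleared, the minors have no common factor in $\mathbb R[A,\xi]$ involving $\xi$. By Gauss's lemma they are coprime in $\mathbb R(A)[\xi]$. Coprimality is preserved by field extension. ∎

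## 4. Lower Bounds on Experiment Designs

### 4.1 Necessity of the Set Conditions

*Proof of necessity in Theorem 4.* Let $T$ be an inclusion-minimal set at which the relevant condition fails, and put $t=|T|$. Take $\mathcal S=\mathcal S_T$ in (i) and $\mathcal S=\mathcal S_T^\circ$ in (ii). One of the following holds.

1. No member of $\mathcal S$ contains both of two distinct elements $j,k\in T$.
2. $T=\{j,k\}$ and $\{j\}\notin\mathcal S$.
3. $t\ge3$, $|\mathcal S|=t$, and Proposition 6(a) applies.

Indeed, $t=2$ in (i) gives case 1 or 2. In (ii) with $t=3$, either a pair is missing, which is case 1, or $\mathcal S$ consists of the three pairs, which is case 3. For larger $t$, minimality gives $\big|\mathcal S|_W\big|\ge|W|+1$ for all $W\subsetneq T$ with $|W|\ge2$. In (ii), this is seen for $|W|=2$ by placing $W$ in a triple. Taking $|W|=t-1$ gives case 3.

Let $Q$ be any nonzero polynomial as in Definition 3, and let $x^0$ be the centre of the cube. Choose a polynomial regular map $F$ with $Q\ne0$ at $x^0$, and put $\rho\equiv1$. Such a map exists among $F_j=x_j+x_j(1-x_j)g_j$ with small polynomials $g_j$. In case 3 we also require $\det Y_A(\xi)\ne0$ for $A=DF(x^0)$ and some real $\xi$.

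We construct $\tilde F$ near $x^0$ with
$$\det D\tilde F_S=\det DF_S\qquad(S\in\mathcal S). \tag{6}$$
In case 1, add $\varepsilon(x_k-x_k^0)$ to $F_j$. In case 2, add $\varepsilon(F_k-F_k(x^0))$ to $F_j$.

In case 3, let $H$ be the hyperplane through $x^0$ with normal $\xi$. By (2) and the implicit function theorem, (6) can be solved for the normal derivatives of $\tilde F$. Since $\dim H\ge2$, there is an affine function $\ell$ on $H$, vanishing at $x^0$, whose differential is not a multiple of $dF_1(x^0)|_H$. For small $\varepsilon$, the Cauchy–Kovalevskaya theorem gives a solution with data $F+\varepsilon\ell e_1$ on $H$.

In every case $\tilde F(x^0)=F(x^0)$, and $D\tilde F(x^0)$ tends to $A$ as $\varepsilon\to0$. Some row of $D\tilde F(x^0)$ is not a multiple of the same row of $A$, so a direct effect has changed. Cutting off $\tilde F-F$ on a small ball gives a regular map that is $C^1$-close to $F$ and satisfies (6) near $x^0$. With $\tilde\rho\equiv1$, this proves (i).

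For (ii), the pattern $T$ must also be matched. Let $\eta$ be a small smooth function supported close to $F(x^0)$ and equal near that point to $(\det DF/\det D\tilde F)\circ\tilde F^{-1}-1$. Set
$$\tilde\rho(u)=1+\sum_{R\subseteq T}(-1)^{|R|}\eta(u-\delta\mathbf 1_R),$$
where the translated supports are disjoint and lie inside the cube. This is a positive density whose proper marginals are all uniform. By (1), $\tilde p_S=p_S$ near $x^0$ for all $S\in\mathcal S_T$. ∎

### 4.2 Perturbations that No Experiment Detects

The preceding models agree only near a point. With one pattern fewer, we can make them agree everywhere. We use the following form of the Nash implicit function theorem.

**Proposition 10 (Gromov, 1986, Section 2.3.2, Main Theorem).** *Let $\mathscr D$ be a smooth nonlinear differential operator between vector-valued functions on an open subset of $\mathbb R^N$. Consider the functions $f$ satisfying a given open condition on a finite jet. Suppose that the linearization of $\mathscr D$ at each such $f$ has a right inverse that is a linear differential operator, with coefficients depending smoothly on a finite jet of $f$.*

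*Then for every $\delta>0$ there is a map $(f,g)\mapsto\mathscr D_f^{-1}(g)$, defined on a neighbourhood of $\{g=0\}$ in a fine $C^k$ topology, such that*
$$\mathscr D(\mathscr D_f^{-1}(g))=\mathscr Df+g,\qquad\mathscr D_f^{-1}(0)=f.$$
*This map sends smooth pairs to smooth functions and is continuous into $C^1$. Its value at a point depends only on $f$ and $g$ within distance $\delta$ of that point.*

In this subsection $\mathcal S$ satisfies the hypothesis of Proposition 6(c). Let $d_S$ be the exterior derivative in the variables $x_S$. For one-forms $\mu_S=\sum_{k\in S}\mu_{S,k}\,dx_k$, put
$$\mathcal L_F^*\mu=\Big(\sum_{S\in\mathcal S}\operatorname{cof}(DF_S)\,\mu_S,\ \ (d_S\mu_S)_{S\in\mathcal S}\Big).$$
Here $\operatorname{cof}$ is the cofactor matrix, and each summand is padded with zeros to a vector in $\mathbb R^t$.

**Lemma 11.** *There are a nonzero polynomial $\Delta$ in the derivatives of $F$ and a linear differential operator $\mathcal N_F$, with coefficients polynomial in those derivatives, such that $\mathcal N_F\mathcal L_F^*\mu=\Delta\mu$ for all smooth $F$ and $\mu$.*

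*Proof.* Let $\mathbb K$ be the field generated over $\mathbb R$ by indeterminates $F_{j,\alpha}$. Put $R=\mathbb K[[x_1,\dots,x_t]]$ and $F_j=\sum_\alpha F_{j,\alpha}x^\alpha/\alpha!\in R$.

It suffices to show that $\mathcal L_F^*\mu=0$ has only the zero solution over $R$. Indeed, the Taylor coefficients of $\mathcal L_F^*\mu$ are finite linear forms in those of $\mu$. If $\mu_{S,k}(0)$ were outside their span, a linear functional separating it from that span would define a nonzero solution. So it is a finite $\mathbb K$-linear combination of them. Clearing denominators gives a polynomial identity in jets, which is the assertion.

Suppose then that $\mathcal L_F^*\mu=0$. The formal Poincaré lemma gives $\mu_S=d_S\lambda_S$ with $\lambda_S\in R$. The remaining equations read $B\lambda=0$, where
$$(B\lambda)_j=\sum_{S\ni j}\det\big(DF_S\text{ with row }j\text{ replaced by }\nabla_S\lambda_S\big).$$
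Thus $B$ is a $t\times(t-1)$ matrix of first-order operators. Put $A=DF$, $p_S=\det A_S$ and $y_S=y_S(A,\xi)$. Column $S$ of $B$ has symbol $p_Sy_S$.

There is a nonzero row $P$ of differential operators over $R$ with $PB=0$. For $P$ of order at most $N$, this is a homogeneous linear system over $R$ with $t\binom{N+t}{t}$ unknowns and $(t-1)\binom{N+1+t}{t}$ equations. It has a nonzero solution for large $N$. The principal symbol $a(\xi)^\top\ne0$ of $P$ satisfies $a^\top y_S=0$ for all $S$. By Corollary 9, the $t-1$ vectors $y_S$ are independent over $\operatorname{Frac}(R)(\xi)$. Hence they form a basis of $a^\perp$.

Apply the derivation $\partial/\partial F_{l,\alpha}$ coefficientwise to $B\lambda=0$. This gives
$$B\dot\lambda+Hw=0,\qquad w=e_l\,x^\alpha/\alpha!.$$
Here $H$ is the first-order operator obtained by linearizing $B\lambda$ in $F$. Multiplying by $P$ shows that $PH$ annihilates every monomial vector. Therefore $PH=0$.

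Put $v_S=y_S(A,\mu_S)$. Replacing rows $j$ and $l$ of $A_S$ by $\mu_S$ and $\xi_S$ gives the determinant $p_S(v_{S,j}y_{S,l}-y_{S,j}v_{S,l})$. So $H$ has symbol $\sum_Sp_S(v_Sy_S^\top-y_Sv_S^\top)$. The top-order part of $PH=0$ is
$$\sum_Sp_S\,(a^\top v_S)\,y_S^\top=0 .$$
It follows that $a^\top v_S=0$, so $v_S=\sum_{S'}c_{S'}(\xi)\,y_{S'}$ with rational coefficients.

By Cramer's rule, each $c_{S'}$ times any maximal minor of $Y_A$ is a polynomial. These minors are coprime, so $c_{S'}$ is a polynomial. The vector $v_S$ does not depend on $\xi$, and setting $\xi=0$ gives $v_S=0$. Hence $\mu=0$. ∎

**Lemma 12.** *Let $F:\Omega\to\mathbb R^t$ be smooth on an open set $\Omega\subseteq\mathbb R^t\times\mathbb R$, where the last coordinate is a parameter. Suppose that $\Delta\ne0$ at some point. Then there are smooth, compactly supported maps $w$, arbitrarily small in $C^1$, such that $w_1\not\equiv0$ and*
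$$\det D(F+w)_S=\det DF_S\quad\text{on }\Omega\qquad(S\in\mathcal S).$$

*Proof.* Shrink $\Omega$ to a ball on which $\Delta\ne0$. For $S=\{j_1<\dots<j_r\}$, where $r\ge2$, let $\omega_{S,i}=\bigwedge_{l\ne i}d_SF_{j_l}$. Introduce an unknown $(r-2)$-form $\phi_S$ in the differentials $dx_k$, $k\in S$. Define
$$\mathscr D(F,\phi)_S=F_{j_1}\omega_{S,1}+d_S\phi_S .$$
Since $d_S\mathscr D(F,\phi)_S=\det DF_S\,dx_S$, it suffices to preserve $\mathscr D$.

By the product rule, the linearization of $\mathscr D$ is $(w,\dot\phi)\mapsto\mathcal L_F(w,\dot\phi+Z_Fw)$, where
$$\mathcal L_F(w,\psi)_S=\sum_i(-1)^{i-1}w_{j_i}\omega_{S,i}+d_S\psi_S,\qquad (Z_Fw)_S=\sum_{i\ge2}(-1)^iF_{j_1}w_{j_i}\bigwedge_{l\ne1,i}d_SF_{j_l}.$$
Under the wedge pairing with one-forms, the formal adjoint of $\mathcal L_F$ is $\mathcal L_F^*$. Taking adjoints in Lemma 11 shows that $\mathcal N_F^*\circ\Delta^{-1}$ is a right inverse of $\mathcal L_F$. So Proposition 10 applies, with open condition $\Delta\ne0$.

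Let $\chi$ be a cutoff function supported in $\Omega$ and equal to one on a smaller ball. Put
$$F_j^\varepsilon=F_j+\varepsilon\chi,\qquad\phi_S^\varepsilon=-\varepsilon\chi\,F_{j_2}\,d_SF_{j_3}\wedge\dots\wedge d_SF_{j_r}.$$
The error $g^\varepsilon=\mathscr D(F,0)-\mathscr D(F^\varepsilon,\phi^\varepsilon)$ vanishes wherever $\chi$ is locally constant. It tends to zero with all derivatives as $\varepsilon\to0$.

Apply Proposition 10 to $(F^\varepsilon,\phi^\varepsilon)$ and $g^\varepsilon$, choosing first $\delta$ and then $\varepsilon$ small. We obtain $(F+w,\tilde\phi)$ with $\mathscr D(F+w,\tilde\phi)=\mathscr D(F,0)$ and $w$ small in $C^1$. By locality, $w_j=\varepsilon\chi$ outside the $\delta$-neighbourhood of the support of $d\chi$. Thus $w$ has compact support, and $w_1=\varepsilon$ at the centre of the smaller ball. ∎

### 4.3 Indistinguishable Graphs

**Theorem 13.** *Suppose that $|\mathcal S_T|<|T|$ for some $T\subsetneq V$. Then there are two faithful, unconfounded regular SCMs whose graphs differ in one edge and whose distributions coincide in every experiment of $\mathcal I$. Their SCCs have size at most $|T|$, and both maps $F$ can be taken arbitrarily $C^1$-close to the identity.*

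*Proof.* Replace $T$ by an inclusion-minimal subset with the same property, and label it $\{1,\dots,t\}$. Fix $z\notin T$. Let $X_z$ be a uniform root, and let the variables outside $T\cup\{z\}$ be isolated and uniform. We omit the latter from the notation. Fix $\varphi\in C_c^\infty(0,1)$ such that $\psi=\varphi'$ satisfies $\int\psi^2=1$.

If $t=1$, variable 1 is targeted in every experiment. We compare $F_1=x_1$ with $F_1=x_1+\varepsilon\varphi(x_1)\psi(x_z)$.

Let $t\ge2$. By minimality, $\mathcal S_T$ satisfies the hypothesis of Proposition 6(c). Let $\mathcal G$ have all edges within $T$ and the edges $z\to l$ for $l\in T\setminus\{1\}$.

**The first model.** Consider $F_j=x_j+\beta_j$ for $j\in T$, where $\beta_j$ vanishes at $x_j\in\{0,1\}$ and $\beta_1$ does not depend on $x_z$. These $\beta$ form a linear space. Each of the following finitely many requirements will follow from the non-vanishing of a nonzero polynomial function of $\beta$:

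- $\Delta\ne0$ at the centre of the cube;
- a given edge of $\mathcal G$ is present;
- a given conditional dependence required by faithfulness holds.

They can then all be met by an arbitrarily small $\beta$.

Only the last requirement needs an argument. The marginals of (1) are polynomial in $\beta$. So it suffices to exhibit, for each required dependence, one $\beta$ that violates the factorization.

Fix an intervention, and let $S$ be the unintervened part of $T$. Suppose that $u$ and $v$ are not $\sigma$-separated given $W$. Then neither is isolated. Also $R=S\cap(W\cup\{u,v\})$ is nonempty. Otherwise $u$ and $v$ would be roots, and every path between them would have a collider with no descendant in $W$.

If $R\ne\{1\}$, choose $j\in R\setminus\{1\}$. If $R=\{1\}$ and $z\notin\{u,v\}$, choose $j=1$. In both cases take
$$\beta_j=\varphi(x_j)\prod_{i\in\{u,v\}\setminus\{j\}}\psi(x_i)$$
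and let the other components be zero. The marginal on $W\cup\{u,v\}$ is then $1+\prod_{i\in\{u,v,j\}}\psi(x_i)$. It does not factorize in $x_u$ and $x_v$.

In the remaining case, $R=\{1\}$ and, say, $u=z$. Since $z$ is not isolated, there is $l\in S\setminus\{1\}$. Take
$$\beta_l=\varphi(x_l)\psi(x_z),\qquad\beta_1=\varphi(x_1)\prod_{i\in\{l,v\}\setminus\{1\}}\psi(x_i).$$
The Jacobian is triangular after reordering. Integrating out $x_l$ gives the same marginal with $j=1$.

**The second model.** Let $\tilde F=F+w$, with $w$ from Lemma 12. By (1), the two models agree in every experiment of the design. Since $w_1$ is nonzero and compactly supported, it depends on $x_z$. For small $w$, all edges and dependences of the first model persist. The new graph is therefore $\mathcal G$ with $z\to1$ added.

The only new dependences required by faithfulness have $S=\{1\}$, $u=z$ and $1\in W\cup\{v\}$.

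We may assume that $\int w_1\ne0$. To arrange this, compose all $F_j$ and $\tilde F_j$, $j\in T$, with a common coordinatewise diffeomorphism $(\theta_i(x_i))_i$ close to the identity. This preserves the graphs, the equality of the minors and the dependences already obtained. It changes $\int w_1$ into $\int w_1\prod_i(\theta_i^{-1})'$. This multilinear expression is nonzero for a suitable choice, because densities close to one span $C^\infty[0,1]$.

For $S=\{1\}$, the marginal density of $(X_z,X_v,X_W)$ is
$$g=g_0(x_v,x_W)+g_1(x_z,x_v,x_W),$$
where $g_1$ is a marginal of $\partial_1w_1$. It has compact support in the open cube, and it is nonzero because $\int x_1\partial_1w_1=-\int w_1$. Conditional independence would give $g(x_z,x_v)\,g(0,0)=g(x_z,0)\,g(0,x_v)$ for each $x_W$. This forces $g_1=0$, a contradiction. So the second model is faithful. ∎

## 5. Experiment Design under the Set Conditions

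Sufficiency is proved in two stages. First, equal densities force the two symbols to share a column space. Second, that column space determines the direct effects.

### 5.1 Stage 1: From Densities to Symbols

**Lemma 14.** *For every family $\mathcal S$ on $T$ there is a nonzero polynomial $Q_1$ in the derivatives of $F$ with the following property. Let two regular SCMs on $T$ satisfy $p_S=\tilde p_S$ near $x$ for all $S\in\mathcal S$. Suppose that $T\notin\mathcal S$ or that both models are unconfounded. Put $A=DF(x)$ and $\tilde A=D\tilde F(x)$. If $Q_1\ne0$ for $F$ at $x$, then the block matrix $[\,Y_A\ \ Y_{\tilde A}\,]$ has rank at most $t$ over $\mathbb R(\xi)$.*

*Proof.* By (1),
$$\log\det DF_S-\log\det D\tilde F_S=\log\tilde\rho_S(\tilde F_S)-\log\rho_S(F_S)\qquad(S\in\mathcal S).$$
Let $F^{[d]}$ be the homogeneous Taylor term of degree $d$ at $x$. By (2), the terms of degree $d\ge1$ give
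$$Y_A(\partial)F^{[d+1]}-Y_{\tilde A}(\partial)\tilde F^{[d+1]}=R_d. \tag{7}$$
Here $R_d$ is rational in the Taylor coefficients of degree at most $d$ of $F$, $\tilde F$, $\log\rho_S$ and $\log\tilde\rho_S$.

Fix $N$. Take as coordinates the Taylor coefficients of $F$ and $\tilde F$ of degrees $1,\dots,N+1$. Add those of $\log\rho_S$ and $\log\tilde\rho_S$, for $S\ne T$, of degrees $1,\dots,N$. Let $Z$ be the semialgebraic set on which $A$ and $\tilde A$ have positive principal minors, (7) holds for $d\le N$, and $[\,Y_A\ \ Y_{\tilde A}\,]$ has rank at least $t+1$. We bound $\dim Z$.

The noise terms are functions of at most $t-1$ variables. Together with $A$ and $\tilde A$, they contribute $O(N^{t-1})$ coordinates.

Let $m_d=\binom{d+t-1}{t-1}$ be the number of monomials of degree $d$. Pair homogeneous polynomials with constant-coefficient differential operators. The transpose of the linear map on the left of (7) is then
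$$r(\xi)\longmapsto r(\xi)^\top[\,Y_A(\xi)\ \ {-Y_{\tilde A}(\xi)}\,],$$
where $r$ is a vector of homogeneous polynomials of degree $d$. It is injective on vectors supported on $t+1$ independent rows. So its rank is at least $(t+1)m_d$.

Given the lower terms, the solutions of (7) therefore have dimension at most $2t\,m_{d+1}-(t+1)m_d$. Summing over $d$ gives
$$\dim Z\le(t-1)\frac{N^t}{t!}+O(N^{t-1}).$$
The coefficients of $F$ alone number $tN^t/t!+O(N^{t-1})$. For large $N$, the projection of $Z$ onto these coefficients is a semialgebraic set of less than full dimension. It lies in the zero set of a nonzero polynomial $Q_1$. ∎

### 5.2 Stage 2: From Symbols to Direct Effects

*Proof of sufficiency in Theorem 4.* Take $\mathcal S=\mathcal S_T$ in (i) and $\mathcal S=\mathcal S_T^\circ$ in (ii). The hypothesis of Proposition 6(b) holds. In (ii), this is because every proper pattern of $W\subseteq T$ is the restriction of a proper pattern of $T$, and every pair in $T$ lies in a triple in $T$.

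Let $Q$ be the product of $Q_1$ and an equation of the hypersurface in Corollary 9. Suppose that $Q\ne0$ and that the densities agree near $x$. Then $Y_A$ has rank $t$. Lemma 14 gives $Y_{\tilde A}=Y_AC^\top$ for a unique matrix $C$ over $\mathbb R(\xi)$.

By Cramer's rule and coprimality of the maximal minors, $C$ is polynomial. It is homogeneous of degree zero, so it is constant. Thus
$$y_S(\tilde A,\xi)=C\,y_S(A,\xi)\qquad(S\in\mathcal S,\ \xi\in\mathbb R^t). \tag{8}$$

As $\xi$ varies, $y_S(A,\xi)$ fills the coordinate subspace $\mathbb R^S$. So $C$ preserves each $\mathbb R^S$. For any $j\ne k$, some $S\in\mathcal S$ contains $j$ and not $k$. Hence $C$ is diagonal.

Equation (8) now says that $\tilde A_S=C_S^{-1}A_S$. Every pair lies in some $S\in\mathcal S$, so $\tilde A=C^{-1}A$. Scaling a row does not change the ratios $b_{jk}=-A_{jk}/A_{jj}$. ∎

**Remark.** The proof uses only Taylor coefficients at one point. It needs no assumption on supports or tails. It also never uses that the $\rho_S$ are marginals of one density. So in (ii) the noise law may change from one experiment to the next.

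### 5.3 Recovering the Whole Model

Call a model *edge-faithful* if $X_k$ and $X_j$ are dependent in experiment $I\in\mathcal I$ whenever $k\to j$, $k\in I$ and $j\notin I$. Every faithful model is edge-faithful.

For an SCC $T$ covered by Theorem 4, let $Q_T$ be its polynomial, evaluated on the derivatives of $F_T$ in the variables $x_T$. Call $F$ *generic* if every such $Q_T$ is nonzero on a dense subset of the cube. For a fixed graph with complete SCCs, non-vanishing at one interior point is an open and dense condition on $F$. Taking a countable dense set of points shows that the generic maps are residual in the $C^\infty$ topology.

**Corollary 15.** *Consider either of the following settings.*

- *The design satisfies the set condition of order $c$, and the models are unconfounded.*
- *The design satisfies the strong set condition of order $c$, and the noise vectors of different SCCs are independent.*

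*Let $(F,\rho)$ be an edge-faithful regular SCM with SCCs of size at most $c$ and with generic $F$. Then any edge-faithful regular SCM in the same setting with the same distributions on $\mathcal I$ has $\tilde F=F$. In particular, it has the same graph. If $\varnothing\in\mathcal I$, it also has $\tilde\rho=\rho$.*

*Proof.* We find the SCCs as in the first stage of Mokhtarian et al. (2023). Draw $k\to j$ whenever $X_k$ and $X_j$ are dependent in an experiment that targets $k$ and not $j$. By the pair condition and edge-faithfulness, this graph contains the causal graph. It lies in the transitive closure of the causal graph, because a randomized variable is independent of its non-descendants. So the two models have the same SCCs and the same order among them.

The Jacobian is block triangular, so $p_S=\prod_Tp_{S\cap T}$, with the product over SCCs. Each factor is the conditional density of $X_{S\cap T}$ given the earlier SCCs and the targeted variables. The two models therefore have the same factors.

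If $|T|\le2$, each $\{j\}\subseteq T$ is a pattern. Then $p_{\{j\}}=\partial_jF_j$ determines $F_j$.

If $|T|\ge3$, apply Theorem 4 with $x_{V\setminus T}$ held fixed. By continuity, $b_{jk}=\tilde b_{jk}$ everywhere for $j,k\in T$. For fixed $x_{V\setminus T}$, each level set of $F_j$ is the graph of $f_j(\cdot,u)$, which is connected. The function $\tilde F_j$ is constant along it. Hence $\tilde F_j=\theta(F_j)$ for an increasing function $\theta$.

Choose a pattern $S'$ of $T$ containing $j$. Under the conditional density $p_{S'}$, both $F_j$ and $\tilde F_j$ are uniform, so $\theta$ is the identity. Finally, $F$ and $p_V$ determine $\rho$ by (1). ∎

### 5.4 Non-adaptive Designs

**Proposition 16.** *Let $3\le c\le n$ and $m=c+\lceil20\log_2n\rceil$. A design of $m$ independent, uniformly random target sets satisfies the strong set condition of order $c$ with probability tending to one as $n\to\infty$, uniformly in $c$.*

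*Proof.* Suppose that a set $T$ of size $t\ge3$ has at most $t$ proper patterns. Then some $t$ experiments display all of them. Each other experiment leaves unintervened one of at most $t+2$ subsets of $T$. The probability of this event is at most
$$\binom mt\big((t+2)2^{-t}\big)^{m-t}\le m^t\,2^{-t(m-c)/5},$$
since $(t+2)2^{-t}\le2^{-t/5}$ for $t\ge3$. Summing over $T$ gives at most $\sum_{t\ge3}(m/n^3)^t=o(1)$. The probability that some triple lacks one of its pairs is at most $n^3(7/8)^m=o(1)$. ∎

A design with fewer than $c+1$ experiments cannot satisfy either condition. So Proposition 16 is optimal up to an additive $O(\log n)$ term.

For comparison, consider a non-adaptive method that uses only conditional independences. By the lemma in Section 4 of Mokhtarian et al. (2023), it needs every singleton to be a pattern of every $c$-element set. This is a cover-free requirement, which takes $\Omega(\min\{n,c^2\})$ experiments (D'yachkov and Rykov, 1982).

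## 6. Related Work

**Designs for cyclic models.** The closest earlier result is the linear theory of Eberhardt et al. (2010) and Hyttinen et al. (2012), whose conditions involve only pairs of variables. Mokhtarian et al. (2023) introduced the analysis in terms of SCCs. The graphs in Theorem 13 adapt their example of a complete graph with one edge removed. Xu and Zhang (2025) extend their approach to latent confounders, using conditional independence and do-see tests. These two nonlinear methods cover SCCs with missing edges, but they rely on experiments that target all but one variable of an SCC.

**Nonlinear models with feedback.** Jacobian formulas such as (1) underlie the methods of Mooij et al. (2011) and Mooij and Heskes (2013). Sethuraman and Fekri (2025) recover nonlinear confounded models up to interventional Markov equivalence. They list as open the conditions on the targets that are necessary for exact recovery. Theorem 13 gives such a condition for regular SCMs. Matzkin (2008) studies nonparametric simultaneous equations with observed exogenous variables. The measure-preserving rotations of Hyvärinen and Pajunen (1999) correspond to the two-variable case of Lemma 12. For acyclic latent models with paired observations, Cao et al. (2026) show that logarithmically many interventions suffice.

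**Sources of the methods.** Solving underdetermined equations by a differential right inverse is due to Gromov (1986, Section 2.3.8). His genericity theorem concerns arbitrary coefficients, whereas Lemma 11 treats coefficients that are cofactors of one Jacobian. The differentiation of the adjoint equation there is modelled on the Goh condition of control theory (Goh, 1966). The generic rank statement in Proposition 6(a) is closely related to results on zero patterns of generic codes (Brakensiek et al., 2023). Our arguments need the sharper codimension-two statements (b) and (c).

## 7. Conclusion and Future Work

For nonlinear feedback, the pair condition is the two-variable case of a condition on sets of every size. Counting patterns decides generic local identification exactly, with or without confounding. When a proper subset has fewer patterns than variables, no method can recover every faithful graph.

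The following questions remain open.

- **The boundary case.** For identification from complete distributions, our necessary and sufficient conditions in the unconfounded class differ by one pattern. Designs with $|\mathcal S_T|=|T|$ can succeed, as $\{V\setminus\{j\}:j\in V\}$ shows. We do not know which of them do.
- **Sparse components.** No local statement can cover every graph. In the graph $1\to2$, adding a function of $x_1$ to $F_2$ near a point changes no principal minor. Extending Corollary 15 to SCCs with missing edges requires a different argument.
- **Estimation.** The results concern population densities and derivatives of high order. They give no sample-size guarantee.
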